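# Financial Crises and the Cost of Tracking Time-Varying Correlation Matrices: A Sharp Threshold in a Weak One-Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately, and at what computational cost, the correlation matrix of $N$ assets can be tracked over $T$ days. The model has one weak latent factor, standard Gaussian idiosyncratic errors, and independent, bounded, stationary Markov loadings that drift on a scale of $N$ days. The log-variance of the factor is a dynamic shrinkage process, which gives the factor a tail index $\nu>2$. For $T/N\to\infty$ we find the exact limiting accuracy of the Bayes forecast. If $T\ge N^{\nu/2+c}$ for some $c>0$, one algorithm attains this accuracy with $O(\log^2N)$ matrix-vector passes over the data, without being told the model parameters or any loadings. If $T\le N^{\nu/2-c}$, every procedure making $o(N)$ passes obeys an explicit ceiling, even with unlimited computation between passes. For suitable sparse loadings, the ceiling is near zero while the Bayes accuracy is near one. The threshold $N^{\nu/2}$ is the waiting time for a market-wide crash. The lower bound concerns matrix-vector procedures, not all polynomial-time algorithms.

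**Keywords:** Bayesian time series, dynamic shrinkage process, factor stochastic volatility, heavy tails, minimum variance portfolio, query complexity

## 1 Introduction

The pattern of dependence in a portfolio is most visible during a crisis, but an investor needs to know it beforehand. Coulson et al. [preprint] address this problem with a Bayesian model that combines drifting loadings, dynamic shrinkage, and latent factors with stochastic volatility. Their theorem concerns the time average of the correlation matrices of a fixed number of assets. It leaves two questions open. How well can tomorrow's correlation matrix be known in a large market? Can that accuracy be reached at a reasonable cost?

For static loadings, exact Bayes risks are known (Miolane [2017], Chen et al. [2022]), and for sparse loadings they can be far better than the risk of any known fast method. For moving signals, Bienstock et al. [2019] obtain minimax rates without sharp constants. Ghasemian et al. [2016] derive a threshold for dynamic networks and conjecture a regime where recovery needs exponential time.

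Gaps of this kind can be closed by *spatial coupling*, in which an accurate estimate spreads outward from a seed (Kudekar et al. [2011], Donoho et al. [2013], Barbier et al. [2018]). In that work the coupling and the seed are supplied by a designer. In the other direction, Celentano et al. [2020] bound the accuracy of first-order methods with a bounded number of iterations. Simchowitz et al. [2018] prove logarithmic lower bounds on the number of matrix-vector products needed for principal components.

We show that in a heavy-tailed market the drift supplies the coupling and crashes supply the seeds, and that fast procedures can be forced to wait for a crash. For a weak one-factor model with bounded Markov loadings and tail index $\nu>2$, we prove three results.

1. Once $T/N\to\infty$, the best forecast accuracy is a constant $m_*$ given by a scalar formula.
2. Once $T\ge N^{\nu/2+c}$, a nearly linear-time algorithm attains $m_*$ from the returns alone. The same algorithm works for every model in the class.
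3. While $T\le N^{\nu/2-c}$, no procedure making $o(N)$ matrix-vector passes can exceed any *barrier*, a level defined by two scalar inequalities. This range of passes is essentially the largest possible, since $N$ passes reveal the whole data set.

The exponent $\nu/2$ is therefore sharp whenever a barrier lies below $m_*$, and we show that this happens for every $\nu$. The value $\nu\approx3$ reported for stock returns (Gabaix et al. [2003]) corresponds to a threshold of $N^{3/2}$ days.

Section 2 sets out the model, and Section 3 defines $m_*$ and the barriers. Section 4 states the theorems and outlines their proofs. Section 5 gives the algorithm. Section 6 treats sparse loadings and portfolios, and Section 7 concludes. The Appendix contains the proofs.

## 2 Methodology

### 2.1 Notation and definitions

Limits are taken as $N\to\infty$ with $T/N\to\infty$ and the model fixed. In statements of convergence in probability, the day $t$ is uniform on $\{1,\dots,T\}$. An event has *overwhelming probability* if its complement has probability $O(N^{-C})$ for every $C$. We write $\|X\|_2^2=E\|X\|^2$, and $|x|=\|x\|/\sqrt N$ for $x\in\mathbb R^N$. The letter $g$ denotes standard Gaussian noise.

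**Definition 1.** *A forecast is a sequence of unit vectors $v_t\in\mathbb R^N$, where $v_t$ depends on the returns $r_1,\dots,r_{t-1}$ and on independent random numbers. Its accuracy is $\mathrm{acc}_t(v_t)=\langle v_t,\beta_t\rangle^2/N$, where $\beta_t$ is the loading vector.*

**Definition 2.** *Divide the days into periods of length $N$, and let $X_j$ be the matrix whose columns are the returns of period $j$. A $k$-pass procedure sees the data only through products $X_ju$ and $X_j'v$, at most $k$ for each $j$. It may choose these adaptively and in any order, using unlimited computation, memory and randomization.*

Power and Lanczos iterations for rolling covariance matrices have this form, as does message passing.

### 2.2 Model

#### 2.2.1 Observation equation

For a fixed $\lambda>0$,

$$r_t=\sqrt{\lambda/N}\,\beta_tf_t+\epsilon_t,\qquad f_t=\sigma_tz_t,\qquad \epsilon_t\sim N(0,I_N),\quad z_t\sim N(0,1).\tag{1}$$

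The variables $\epsilon_t$ and $z_t$ are independent over time. They, the loadings and the volatilities are mutually independent. One may view $r_t$ as an idealized vector of standardized residuals after observed factors have been removed. The factor is weak on an ordinary day. It dominates the market only in a crash, when $f_t^2$ is of order $N$ or larger.

#### 2.2.2 Priors

The loadings are $\beta_{i,t}=b_i(t/N)$, where $b_1,\dots,b_N$ are independent copies of a measurable stationary Markov process $b$. We assume that $|b|\le B$, that $Eb(0)^2=1$, that $b(0)$ is not constant, and that

$$\omega(\Delta):=\sup_{|s|\le\Delta}\|b(s)-b(0)\|_2\to0\quad\text{as }\Delta\to0 .$$

Jumps and exact zeros are allowed.

The log-variance $h_t=\log\sigma_t^2$ is the stationary solution of

$$h_t=\mu+\phi(h_{t-1}-\mu)+\eta_t,\qquad 0\le\phi<1,\tag{2}$$

with $\mu$ chosen so that $E\sigma_t^2=1$. The independent innovations have density proportional to $e^{ax}(1+e^x)^{-a-\nu/2}$, where $a>0$ and $\nu>2$. This is the dynamic shrinkage process of Kowal et al. [2019]. Its moving-average representation gives

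$$E|f_t|^p<\infty\ \ (0<p<\nu),\qquad P(|f_t|>x)\ge c_0x^{-\nu}\ \ (x\ge1)\tag{3}$$

for some $c_0>0$. We also allow Gaussian innovations, and denote that case by $\nu=\infty$.

## 3 Estimation and summary of the correlation matrices

### 3.1 Construction of the covariance matrices

Given the states, $r_t$ has covariance $\Sigma_t=I+\lambda\sigma_t^2\beta_t\beta_t'/N$. Let $R_t$ be the corresponding correlation matrix. The diagonal entries of $\Sigma_t$ are $1+O(\sigma_t^2/N)$, and $\|R_t-\Sigma_t\|_F\le2\lambda B^2\sigma_t^2$. Dominated convergence gives

$$E\|R_t-\Sigma_t\|_F\to0.\tag{4}$$

Accuracy is thus, asymptotically, the squared cosine between the forecast and the leading eigenvector of $R_t$.

### 3.2 Scalar summaries

For a square-integrable random vector or process $X$, let $\mathcal K(X)$ be the Kullback–Leibler divergence of $X$ plus standard Gaussian white noise from the noise alone.

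A *profile* is a bounded function $\rho\ge0$ with bounded support. It defines an observation $dY=\sqrt{\rho}\,b\,ds+dW$ of one loading path, where $W$ is a Brownian motion. Set

$$\Psi(\rho)=\mathcal K(\sqrt\rho\,b),\qquad m_\rho(s)=E\big[E(b(s)\mid Y)^2\big],\qquad \psi(x)=\lim_{\ell\to\infty}\Psi(x1_{[0,\ell]})/\ell .$$

For the factor, set

$$\chi_D(x)=\frac{\mathcal K(\sqrt x\,f_{1:D})}{D},\qquad Q_D(x)=\frac{E\|E(f_{1:D}\mid\sqrt x\,f_{1:D}+g)\|^2}{D},\qquad\chi=\lim_{D\to\infty}\chi_D .$$

Divergence from a product measure is superadditive, so both limits exist and are suprema. By Guo et al. [2005], $\chi_D'=Q_D/2$. The function $Q_D$ is continuous, nondecreasing, at most one, and zero only at zero. The functions $\psi$ and $\chi$ are convex and $\frac12$-Lipschitz, and $\chi$ is strictly increasing.

**Definition 3.** *The Bayes accuracy is the unique $m_*\in[0,1]$ satisfying*

$$\chi(\lambda m_*)=F:=\max_{0\le q\le1}\ \min_{0\le m\le1}\Big\{\psi(\lambda q)+\chi(\lambda m)-\frac{\lambda qm}2\Big\}.\tag{5}$$

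The choices $q=0$ and $m=1$ show that $0\le F\le\chi(\lambda)$, so $m_*$ exists.

For a constant $\rho>0$, let $Y$ have profile $\rho1_{[-\ell,\ell]}$, and define

$$M(\rho)=\inf_{\ell>0}E\Big[E\big(b(0)\mid Y,(b(s))_{|s|\ge\ell}\big)^2\Big],\qquad \bar Q(x)=E\frac{x\sigma_t^4}{1+x\sigma_t^2}.$$

**Definition 4.** *A number $m>0$ is a barrier if there is a $\rho>0$ with $M(\rho)<m$ and $\lambda\bar Q(\lambda m)<\rho$.*

Informally, loadings known to accuracy $m$ reveal so little about the factor that the resulting new estimate of the loadings is worse than $m$.

## 4 Optimal accuracy and its cost

All three theorems assume the model of Section 2.2. Let $p_t$ be the Bayes predictive density of $r_t$, and put $s_t^2=E(\sigma_t^2\mid r_{1:t-1})$.

A forecast $v_t$ also defines a simple predictive density $\hat p_{t,d}$. It is standard Gaussian orthogonally to $v_t$. Independently, it predicts $w_t=v_t'r_t$ from $w_{t-d},\dots,w_{t-1}$ as if $w$ were the univariate series $\sqrt{\lambda m_*}f_t+g_t$.

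**Theorem 1.** *Let $2<\nu\le\infty$. Every forecast has accuracy at most $m_*+o_P(1)$, and some forecast has accuracy $m_*+o_P(1)$. Any forecast $v_t$ attaining $m_*$ satisfies*

$$\big\|E(R_t\mid r_{1:t-1})-I-\lambda m_*s_t^2v_tv_t'\big\|_F=o_P(1),\tag{6}$$

$$\lim_{d\to\infty}\limsup_{N\to\infty}\frac1T\sum_{t>d}E\,\mathrm{KL}(p_t\,\|\,\hat p_{t,d})=0.\tag{7}$$

Attaining $m_*$ therefore reduces the whole Bayesian forecasting problem to a univariate one.

**Theorem 2.** *The algorithm of Section 5 makes $O(\log^2N)$ passes and uses $O(N\log N)$ real arithmetic operations per day on average. It does not depend on $\lambda$, the law of $b$, or the parameters in (2). If $2<\nu<\infty$ and $T\ge N^{\nu/2+c}$ for some $c>0$, its forecast has accuracy $m_*+o_P(1)$.*

**Theorem 3.** *Suppose that $T\le N^{\nu/2-c}$ for some $c>0$, or that $\nu=\infty$ and $T$ is at most polynomial in $N$. Let $m$ be a barrier. Then any unit vectors $v_1,\dots,v_T$ produced by an $o(N)$-pass procedure satisfy*

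$$P\Big(\max_{t\le T}\mathrm{acc}_t(v_t)>m\Big)\to0.$$

*This holds even if the procedure knows the model and queries future returns.*

The proofs have four parts. First, we bound the total divergence of the returns from pure noise by $(F+o(1))T$. A forecast of accuracy $m$ gains $\chi(\lambda m)$ per day in logarithmic score, which explains (5). This link between filtering and information is in the spirit of Duncan [1970].

Second, a variational problem on a finite window yields an accuracy profile that reproduces itself and reaches almost $m_*$ at its right endpoint. A small reserve of signal strength lets us slide this profile forward. Sliding a subsolution is an idea from front propagation (Aronson and Weinberger [1978]).

Third, one crash starts this process, and the process outlasts the wait for the next crash. Online selection removes the need to know the model.

Fourth, we stop an arbitrary procedure at its first attempt to cross a barrier anywhere in the sample. Until then, its knowledge near any date can be simulated from scalar observations and $o(N)$ extra bits. This makes the attempt exponentially unlikely to succeed.

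## 5 The algorithm

### 5.1 Products with fresh noise

Let $X$ be the return matrix of a stretch of days, and fix $\kappa>0$. Draw a standard Gaussian matrix $\tilde Z$ of the same size, and put

$$X^{(1)}=\frac{X+\sqrt\kappa\,\tilde Z}{\sqrt{1+\kappa}},\qquad X^{(2)}=\frac{X-\tilde Z/\sqrt\kappa}{\sqrt{1+\kappa}} .$$

We keep orthonormal lists of the right and left vectors used so far, with spans $U$ and $V$. To take a *right product* with a unit vector $u$, append a vector $u_i$ to the right list so that its span contains $u$. Compute

$$o_i=(I-P_V)X^{(1)}u_i+P_VX^{(2)}u_i ,$$

where $P_V$ is the projection onto $V$, and return $\sum_{i'\le i}\langle u,u_{i'}\rangle o_{i'}$. A *left product* is defined by transposition.

### 5.2 Trackers

A *specification* consists of integers $D,J,L$, positive rationals $\kappa,\Delta,\rho_1,\dots,\rho_L$, and functions $G_{p,j}$ and $\zeta_{p,j}$ for $p\ge0$ and $1\le j\le L$. The functions are bounded, continuous and piecewise linear, with finitely many pieces and rational coefficients. They do not depend on $p$ once $p\ge L$. There are countably many specifications.

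A tracker is launched with a specification and a vector $\hat\beta$. Time is measured from the launch, in units of $N$ days. Block $i$ is the interval $((i-1)\Delta,i\Delta]$. It is divided into $J$ cells of $n=\Delta N/J$ days, and each cell has its own copy of the construction in Section 5.1.

Stage $p\ge0$ takes place at time $p\Delta$. For each $1\le j\le L$ with $p-L+j\ge1$, the following steps are applied to each cell $C$ of block $p-L+j$.

1. Take the left product with $v_{p-1,j}$. Apply $\zeta_{p-1,j}:\mathbb R^D\to\mathbb R^D$ to consecutive groups of $D$ entries, and normalize the result to a unit vector $u$.
2. Let $o$ be the right product with $u$. Put $a_j^2=\Delta\rho_j/J$ and $\hat A^2=\max(|o|^2-1,a_j^2)$. With new noise $g$, set
$$y_C=(a_j/\hat A)\,o+\big(1-a_j^2/\hat A^2\big)^{1/2}g .$$

Let $y_j=J^{-1/2}\sum_Cy_C$, summed over the cells of the block. For each $j\ge\max(1,L-p)$, apply $G_{p,j}$ asset by asset to the available vectors among $y_1,\dots,y_L$, together with $\hat\beta$ if $p<L$. Normalize the result to obtain $v_{p,j}$. The forecast during block $p+1$ is $v_{p,L}$.

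Step 2 restores a prescribed signal-to-noise ratio, which prevents errors from accumulating.

### 5.3 Alarms and selection

Each day, compute the mean squared return of the first $\lceil\log^2N\rceil$ assets. Raise an alarm if it exceeds $\log N$ and there has been no alarm in the previous $N$ days.

At an alarm on day $\tau$, discard all trackers. Launch two for each of the first $K_N$ specifications in a fixed enumeration, with inputs $\hat\beta=\pm r_\tau/|r_\tau|$. A fixed tracker needs $O(1)$ passes and $O(N)$ operations per day on average. We let $K_N\to\infty$ slowly enough that the totals are $O(\log N)$ and $O(N\log N)$.

Each day, choose one tracker's forecast at random by exponential weights with loss $\cos(v'r_t)$, restarting the weights at every alarm. Before the first alarm the forecast is arbitrary.

## 6 Results

### 6.1 Sparse loadings

Suppose that $b$ is redrawn at the times of a unit-rate Poisson process. Each draw equals $0$ with probability $1-\varepsilon$, and $\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$ each.

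**Corollary 4.** *Fix the volatility process and $\delta>0$. Let $\alpha=\min(1,\nu/2-1)$ and $\varepsilon=\lambda^{1+2\alpha}$. For every sufficiently small fixed $\lambda$, we have $m_*>1-\delta$, and there is a barrier below $\delta$.*

In these models, with $\nu<\infty$, the best limiting accuracies are as follows.

| Sample length | Unrestricted forecasts | $o(N)$-pass forecasts |
|---|---|---|
| $N\ll T\le N^{\nu/2-c}$ | $m_*>1-\delta$ | at most $\delta$ |
| $T\ge N^{\nu/2+c}$ | $m_*$ | $m_*$ |

With Gaussian log-volatility, the first row applies at every polynomial sample length $T\gg N$.

### 6.2 Minimum variance portfolio

**Corollary 5.** *Let $\theta=Eb(0)$. Under the assumptions of Theorem 1,*

$$N\min_{x'\mathbf 1=1}\mathrm{var}(x'r_t\mid r_{1:t-1})=1+\frac{\lambda\theta^2s_t^2}{1+\lambda(m_*-\theta^2)s_t^2}+o_P(1).$$

Equal weights give $1+\lambda\theta^2s_t^2+o_P(1)$. The benefit of dynamic allocation is thus governed by $m_*-\theta^2$, the predictable part of the variance of the loadings.

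## 7 Conclusion

In the model studied here, the Bayes accuracy is the same at all sample lengths $T\gg N$. When a barrier lies below it, the number of passes needed to attain it falls from order $N$ to $O(\log^2N)$ as the sample becomes long enough to contain crashes.

The results are asymptotic, and the search over specifications gives no useful finite-sample constants. We have not treated several factors, stochastic idiosyncratic variances, or the unbounded random-walk loadings of Coulson et al. [preprint].

## References

D. Aronson and H. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. *Advances in Mathematics*, 30, 1978.

J. Barbier, M. Dia, N. Macris, F. Krzakala, and L. Zdeborová. Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method. arXiv:1812.02537, 2018.

D. Bienstock, M. Jeong, A. Shukla, and S.-Y. Yun. Robust streaming PCA. arXiv:1902.03223, 2019.

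E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

H.-B. Chen, J.-C. Mourrat, and J. Xia. Statistical inference of finite-rank tensors. *Annales Henri Lebesgue*, 5, 2022. arXiv:2104.05360.

D. A. Coulson, D. S. Matteson, and M. T. Wells. Bayesian factor models with dynamic shrinkage for time-varying correlation matrices: applications to financial crises. Preprint.

D. Donoho, A. Javanmard, and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Transactions on Information Theory*, 59, 2013.

T. Duncan. On the calculation of mutual information. *SIAM Journal on Applied Mathematics*, 19, 1970.

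X. Gabaix, P. Gopikrishnan, V. Plerou, and H. E. Stanley. A theory of power-law distributions in financial market fluctuations. *Nature*, 423, 2003.

A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Physical Review X*, 6, 2016.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

D. Kowal, D. Matteson, and D. Ruppert. Dynamic shrinkage processes. *Journal of the Royal Statistical Society B*, 81, 2019.

S. Kudekar, T. Richardson, and R. Urbanke. Threshold saturation via spatial coupling. *IEEE Transactions on Information Theory*, 57, 2011.

G. G. Lorentz. An inequality for rearrangements. *American Mathematical Monthly*, 60, 1953.

L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.

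A. Mokkadem. Mixing properties of ARMA processes. *Stochastic Processes and their Applications*, 29, 1988.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## Appendix

Let $S$ be the signal matrix, with columns $\sqrt{\lambda/N}\beta_tf_t$. For a time cell $C$, let $S_C$ and $f_C$ be the restrictions to its days, and let $\bar\beta_C$ be the vector of averages of the $b_i$ over $C$. We suppress integer rounding, which affects a bounded number of assets and of days per cell. In Proposition 9 their signal can be deleted at cost $o(T)$, by Lemma 6(a).

### Section A: Preliminary lemmas

**Lemma 6.** *(a) $\mathcal K(\tilde X)\ge\mathcal K(X)-\|X\|_2\|X-\tilde X\|_2$.*

*(b) If $|\xi|\le B$ and the laws of $(\xi,Y)$ and $(\xi,\tilde Y)$ are within $\delta$ in total variation, then $E[E(\xi\mid Y)^2]$ and $E[E(\xi\mid\tilde Y)^2]$ differ by at most $4B^2\delta$.*

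*Proof.* (a) Let $\mathcal L$ be the likelihood ratio of $X+g$ against $g$. Its logarithm is convex, with gradient $E(X\mid X+g=\cdot)$. By Gibbs' inequality and convexity,

$$\mathcal K(\tilde X)\ge E\log\mathcal L(\tilde X+g)\ge\mathcal K(X)+E\langle E(X\mid X+g),\tilde X-X\rangle .$$

Apply Cauchy–Schwarz. For processes, take limits of finite-dimensional projections.

(b) Use the best predictor from each experiment in the other. Its squared error is at most $4B^2$. □

**Lemma 7.** *(a) For any two profiles, $\Psi(\tilde\rho)-\Psi(\rho)\ge\frac12\int(\tilde\rho-\rho)m_\rho$.*

*(b) If $\rho$ is a step function with equal steps on $[0,\ell]$, then $\Psi(\rho)\le\int_0^\ell\psi(\rho(s))\,ds$.*

*Proof.* For a bounded vector $\xi$, the function $x\mapsto\mathcal K((\sqrt{x_j}\xi_j)_j)$ is convex. Its partial derivatives are $\frac12E[E(\xi_j\mid\text{data})^2]$, and they are nondecreasing in every coordinate (Chen et al. [2022], equation (2.2) and Lemmas 2.2–2.3). When $b$ and the profiles are replaced by their cell averages, this gives (a) and

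$$\Psi(\rho\vee\tilde\rho)+\Psi(\rho\wedge\tilde\rho)\ge\Psi(\rho)+\Psi(\tilde\rho).\tag{8}$$

Now refine the cells. The signal $\sqrt\rho\,b$ is recovered in mean square, so $\Psi$ converges by Lemma 6(a). The function $m_\rho$ converges uniformly, by Pinsker's inequality and Lemma 6(b). Hence (a) and (8) hold in general.

Part (b) is a rearrangement argument in the manner of Lorentz [1953]. Let the steps have values $\rho_1,\dots,\rho_k$. Extend $\rho$ periodically, and restrict its $k$ shifts by whole steps to $[0,n\ell]$. By superadditivity, each shift has value at least $(n-1)\Psi(\rho)$. Repeatedly replacing two profiles by their maximum and minimum sorts the shifts into $k$ constant profiles. By (8),

$$k(n-1)\Psi(\rho)\le n\ell\sum_j\psi(\rho_j).$$

Let $n\to\infty$. □

The sequence $(h_t,z_t)$ is geometrically $\beta$-mixing, since (2) is a stable autoregression with absolutely continuous innovations (Mokkadem [1988], Theorem 1).

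**Lemma 8.** *Let $\xi_t$ be stationary, integrable and geometrically $\beta$-mixing. For all $\delta,c,C>0$,*

$$P\Big(\Big|\frac1n\sum_{t\le n}\xi_t-E\xi_1\Big|>\delta,\ \max_{t\le n}|\xi_t|\le n^{1-c}\Big)=O(n^{-C}).$$

*Proof.* We may assume $c<1$. Truncation at $n^{1-c}$ changes the mean by $o(1)$ and leaves variance $O(n^{1-c})$. Split the indices into residue classes modulo $\lceil\log^2n\rceil$. Each class is within total variation $ne^{-c'\log^2n}$ of an independent sample. For that sample, Bernstein's inequality bounds the probability of a deviation $\delta/2$ by $2\exp(-c''n^c/\log^2n)$. Sum over the classes. □

### Section B: The information bound

We use the following case of Chen et al. [2022], Theorem 1.1. Let $\xi^1,\dots,\xi^n$ be i.i.d. bounded vectors of fixed dimension, let $\mathcal E$ be a set of pairs of coordinates, and let $c>0$. Then

$$\frac1n\mathcal K\Big(\big(\sqrt{c/n}\,\xi^i_k\xi^j_l\big)_{i,j\le n,\,(k,l)\in\mathcal E}\Big)\to\sup_{A\succeq0}\inf_{H\succeq0}\Big\{\mathcal K(H^{1/2}\xi^1)-\frac{\mathrm{tr}(HA)}2+\frac c2\sum_{\mathcal E}A_{kk}A_{ll}\Big\}.\tag{9}$$

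**Proposition 9.** $\mathcal K(S)\le(F+o(1))T$.

*Proof. Approximation.* Replace $b$ by its averages over cells of length $1/J$. Every $D$ days, restart (2) from an independent stationary value, keeping the same innovations. Then truncate $f_t$ at a level $B_f$. The groups of $D$ factor values are now i.i.d. and bounded.

The effect of a restart on $h_t$ decays geometrically, and $f_t^2$ is uniformly integrable. Hence the mean square change in the signal per day is arbitrarily small for large $J,D,B_f$. Fix $\delta>0$ and mark the modified quantities by tildes. By Lemma 6(a) we can ensure that

$$\mathcal K(S)\le\mathcal K(\tilde S)+\delta T,\qquad \tilde\Psi(\rho)\le\Psi(\rho)+\delta\ell,\qquad\tilde\chi_D(x)\le\chi(x)+\delta$$

for all $x\le\lambda$, all $\ell$, and all profiles $\rho\le\lambda$ on $[0,\ell]$.

*One segment.* Consider $\ell N$ days, with $\ell$ an integer, and write $N=nJD$. Let $\xi^i$ contain the cell values of $JD$ assets, together with one group of $D$ factor values from each cell. Let $\mathcal E$ pair the loading and factor coordinates belonging to the same cell. Then (9) applies with $c=\lambda/(JD)$.

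Given $A$, let $q_C$ be the average of its diagonal entries over the factor coordinates of cell $C$. Choose $H$ diagonal, equal to $\lambda q_C/J$ on the loading coordinates of $C$ and to $x_C$ on its factor coordinates. The loading part of the trace cancels the last term in (9). What remains is

$$JD\,\tilde\Psi(\lambda q)+D\sum_C\big\{\tilde\chi_D(x_C)-x_Cq_C/2\big\}.$$

If some $q_C>1$, the infimum over $x_C$ is $-\infty$. Otherwise, minimize over $x_C\in[0,\lambda]$ and apply Lemma 7(b). The divergence of one segment is therefore at most $\ell N(F+2\delta+o(1))$.

*Many segments.* The divergence $\mathcal K(\tilde S)$ is the sum of the segment divergences plus $\mathcal I$, the divergence of the segments' joint law from the product of their laws.

Put $x_0=\lambda B_f^2$. Given the factor, each cell observes its loadings with signal-to-noise ratio at most $x_0/J$. We can thus generate the data from $N$ independent scalar observations with constant profile $x_0$, by drawing factors and adding noise independently in each segment. Data processing gives

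$$\mathcal I\le(T+\ell N)\big\{\tilde\psi(x_0)-\tilde\Psi(x_01_{[0,\ell]})/\ell\big\}.$$

The expression in braces is below $\delta$ for large $\ell$. Since $\delta$ is arbitrary, the result follows. □

### Section C: Analysis of a tracker

**Lemma 10.** *Let $0<m_0<m_*$. There are $D$, $\lambda_1<\lambda$, a rational $\ell$, and a continuous positive profile $\rho$ on $[0,\ell]$ such that*

$$\rho=\lambda_1Q_D(\lambda_1m_\rho)\ \text{ on }[0,\ell],\qquad\lambda_1m_\rho(\ell)>\lambda m_0.\tag{10}$$

*Proof.* Let $F_1$ be the value in (5) with $\lambda_1,\chi_D$ in place of $\lambda,\chi$. By continuity, and uniform convergence of $\chi_D$ on compact sets, we can arrange $F_1>\chi(\lambda m_0)$. Define

$$\Gamma(x)=\max_{0\le m\le1}\{xm/2-\chi_D(\lambda_1m)\},\qquad \mathcal V(\ell)=\max_{0\le\rho\le\lambda_1}\Big\{\Psi(\rho)-\int_0^\ell\Gamma(\rho)\Big\},$$

where $\rho$ is supported on $[0,\ell]$.

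This maximum is attained. Indeed, $|m_\rho(s)-m_\rho(s')|\le2\omega(|s-s'|)$ for every $\rho$. If $\rho_n\to\rho$ weakly in $L^2$, then Lemma 7(a) and the Arzelà–Ascoli theorem give

$$\Psi(\rho_n)-\Psi(\rho)\le\tfrac12\int(\rho_n-\rho)m_{\rho_n}\to0.$$

Since $\Gamma$ is convex, the objective is weakly upper semicontinuous on a weakly compact set.

Let $\rho$ be a maximizer. By Lemma 7(a), for almost every $s$ the value $\rho(s)$ maximizes $xm_\rho(s)/2-\Gamma(x)$ over $x\in[0,\lambda_1]$. Convex duality gives

$$\rho m_\rho/2-\Gamma(\rho)=\chi_D(\lambda_1m_\rho).\tag{11}$$

So $m_\rho(s)$ attains the maximum defining $\Gamma(\rho(s))$. Also $m_\rho<1$, because the posterior law of $b$ is equivalent to its prior. The first-order condition is then the equation in (10), and it provides a continuous version of $\rho$.

Now set $\rho$ to zero on $(\ell-\Delta,\ell]$. By Lemma 7(a) and (11),

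$$\mathcal V(\ell)-\mathcal V(\ell-\Delta)\le\int_{\ell-\Delta}^\ell\chi_D(\lambda_1m_\rho)\le\Delta\big\{\chi_D(\lambda_1m_\rho(\ell))+\lambda\omega(\Delta)\big\}.$$

Constant profiles show that $\liminf\mathcal V(\ell)/\ell\ge F_1$. Sum the last display over the multiples of a small rational $\Delta$. For some rational $\ell$, the maximizer must satisfy $\chi_D(\lambda_1m_\rho(\ell))>\chi(\lambda m_0)$. Since $\chi_D\le\chi$, this proves the inequality in (10).

Finally, suppose that $m_\rho(s_0)=0$. Then $b(s_0)$ is orthogonal to every increment of $Y$, so $\sqrt{\rho(s)}\,E[b(s_0)b(s)]=0$ almost everywhere. The expectation is positive near $s_0$, so $\rho$ and $m_\rho$ vanish there. The zero set of $m_\rho$ is thus open and closed in $[0,\ell]$. It omits $\ell$, so it is empty. □

The next lemma adapts the Gaussian conditioning method of Bolthausen [2014].

**Lemma 11.** *Suppose that a tracker's input is independent of all later noise. Its right and left products in a cell $C$ have the forms*

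$$(1+\kappa)^{-1/2}S_Cu+g(c)+e,\qquad(1+\kappa)^{-1/2}S_C'v+g(c)+e .$$

*Here $g(c)=\sum_ic_ig_i$ for a data-dependent unit vector $c$. Each cell and side has at most $L$ vectors $g_i$. All these vectors are independent, standard Gaussian, and independent of the loadings and factors. With overwhelming probability, $\|e\|=O(\log N)$.*

*Proof.* Condition on the loadings, the factors, the input and the noise added in Step 2. The noise matrices $Z^{(1)},Z^{(2)}$ in $X^{(1)},X^{(2)}$ are independent, with entry variances $1$ and $1/\kappa$.

A new right vector $u_i$ reveals $Z^{(1)}$ on $V^\perp\otimes u_i$ and $Z^{(2)}$ on $V\otimes u_i$. A new left vector $v_i$ reveals them on $v_i\otimes U^\perp$ and $v_i\otimes U$. Each of these subspaces is determined by earlier answers, and is orthogonal to all subspaces previously revealed in the same matrix. Therefore

$$g_i=(I-P_V)Z^{(1)}u_i+\sqrt\kappa\,P_VZ^{(2)}u_i$$

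is standard Gaussian given the past. The noise in $o_i$ equals $g_i+(\kappa^{-1/2}-1)P_Vg_i$, and $\|P_Vg_i\|^2$ is chi-squared with at most $L$ degrees of freedom. Left products are symmetric. □

**Proposition 12.** *For $0<m_0<m_*$ and $\eta>0$, there are a specification and a constant $\gamma\in[\sqrt{m_0},1]$ with the following property. Launch the tracker on a fixed day $\tau$, with input independent of later noise, and run it for at most polynomially many days. With overwhelming probability, if $|\hat\beta-\beta_\tau|=o(1)$ and $|f_t|\le N^{2/3}$ throughout the run, then*

$$\langle v_t,\beta_t\rangle/\sqrt N\ge\sqrt{m_0}-\eta$$

*on every day of the run, and the left side is within $\eta$ of $\gamma$ after the first $O(N)$ days.*

*Proof. Choice of specification.* Take $D,\lambda_1,\ell,\rho$ from Lemma 10. Choose a rational $\kappa>0$ with $\lambda_2:=\lambda/(1+\kappa)>\lambda_1$. Choose $\eta_1>0$ with

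$$\sqrt{\rho/\lambda_1}\ge\sqrt{\rho/\lambda_2}+3\eta_1\quad\text{on }[0,\ell].\tag{12}$$

Conditional means can be approximated in $L^2$ by the functions allowed in a specification. By compactness, there is a finite family $\mathcal Z$ of such functions, none identically zero, with the following property. For each $x\in[\lambda_1\min m_\rho,\lambda_2]$, some $\zeta\in\mathcal Z$ satisfies

$$\frac{E\langle f_{1:D},\zeta(\sqrt xf_{1:D}+g)\rangle}{\sqrt D\,\|\zeta(\sqrt xf_{1:D}+g)\|_2}>\sqrt{Q_D(x)}-\eta_1.\tag{13}$$

Let $\delta\le\eta$ be small, as specified below in terms of $\mathcal Z$ and $\eta_1$. Choose $L$ so large that $\Delta=\ell/L$ satisfies $\omega(\Delta)<\delta/2$. Take positive rationals $\rho_j\in[\rho(j\Delta)-1/L,\rho(j\Delta)]$.

The *ideal data* for one asset at stage $p$ are

$$\sqrt{\Delta\rho_j}\,\bar b_{p-L+j}+g_j\qquad(p-L+j\ge1),$$

together with $b(0)$ if $p<L$. Here $\bar b_i$ is the average of $b$ over block $i$. We choose functions $G_{p,j}$ of these data so that

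$$\gamma_{p,j}:=\frac{E[b((p-L+j)\Delta)\,G_{p,j}]}{\|G_{p,j}\|_2}>\sqrt{\lambda_1m_\rho(j\Delta)/\lambda_2}.\tag{14}$$

For $p\ge L$ this is possible once $L$ is large. By stationarity and Lemma 6(b), the best attainable $\gamma_{p,j}^2$ approaches $m_\rho(j\Delta)$ uniformly in $j$, and $\lambda_1<\lambda_2$. For $p<L$, the Markov property shows that $b(0)$ is at least as informative about nonnegative times as the missing observations, so (14) is again possible.

Let $\zeta_{p,j}\in\mathcal Z$ satisfy (13) at $x=\lambda_2\gamma_{p,j}^2$. The integer $J$ is chosen last. We write $O_J$ for a term of size at most $C_1\omega(\Delta/J)+o(1)$, with vectors measured by $|\cdot|$. The constant $C_1$ depends on neither $J$ nor the stage.

*Concentration.* With overwhelming probability, the bound $|f_t|\le N^{2/3}$ implies the following statements for all days, cells and stages.

(i) For $t\in C$, we have $|\beta_t|=1+o(1)$ and $|\beta_t-\bar\beta_C|\le\omega(\Delta/J)+o(1)$.

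(ii) We have $\sum_{t\in C}|f_t|\le2n$. Consequently $\|f_C\|$ and $\|S_C\|_F$ are $O(N^{5/6})$, and $\|S_C'g_i\|=o(N)$ for the noise vectors $g_i$ of right products.

(iii) Evaluate $G_{p,j}$ and $\zeta_{p,j}$ on ideal inputs built from the noises $g(c)$, where $g(c)$ may include the noise added in Step 2. The averages over assets of $G^2$, $\beta_{i,t}G$ and $g(c)_i^2$ are within $o(1)$ of their means. So are the averages over groups of days of $\|\zeta\|^2$, $\langle f,\zeta\rangle$ and $(1+\|f\|)\min(1,\delta\|f\|)$. These statements hold uniformly in the unit vectors $c$.

For fixed $c$, they follow from the Hoeffding and Gaussian tail bounds and Lemma 8. The coefficients $c$ in any one average range over a compact set of fixed dimension. The summands are Lipschitz in $c$, with integrable envelopes to which the same bounds apply. A finite net therefore gives uniformity. A union bound covers the polynomially many days.

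*Induction.* We claim that, for all $t$ in block $p-L+j+1$,

$$\big|\langle v_{p,j},\beta_t\rangle/\sqrt N-\gamma_{p,j}\big|\le\delta.\tag{15}$$

At stage zero this follows from (iii), the accuracy of the input, and $\omega(\Delta)<\delta/2$. Assume (15) at stage $p$, and consider a cell $C$ of that block at stage $p+1$.

By Lemma 11 and (15), the left product has entries $x_tf_t+g(c)_t+e_t$, where $|x_t-\sqrt{\lambda_2}\gamma_{p,j}|\le\sqrt\lambda\,\delta$. Replace $x_t$ by $\sqrt{\lambda_2}\gamma_{p,j}$ and delete $e$. Since $\zeta$ is bounded and Lipschitz, (ii) and (iii) show that the averages of $\langle f,\zeta\rangle$ and $\|\zeta\|^2$ change by at most

$$C_{\mathcal Z}\,E\big[(1+\|f_{1:D}\|)\min(1,\delta\|f_{1:D}\|)\big]+o(1).$$

The denominators in (13) are bounded away from zero. We can therefore fix $\delta$ so that the empirical version of that ratio changes by less than $\eta_1$. Then (10) and (12)–(14) give

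$$\langle u,f_C\rangle/\sqrt n\ge\sqrt{\rho_j/\lambda_2}+\eta_1,\qquad\max_t|u_t|\le C'_{\mathcal Z}/\sqrt n .$$

Put $A=\sqrt{\lambda_2/N}\langle u,f_C\rangle$, so that $A/a_j\ge1+\eta_1\sqrt{\lambda_2/\rho_j}$. By (i), (ii) and the bound on $u_t$, the signal in the right product is $A(\bar\beta_C+O_J)$.

Next, $|\langle S_Cu,g_i\rangle|\le\|S_C'g_i\|=o(N)$. Hence $|o|^2-1=A^2(1+O_J)$, which exceeds $a_j^2$ for large $J$. Step 2 thus returns

$$y_C=a_j(\bar\beta_C+O_J)+g(c)$$

for a unit vector $c$. After summing over cells, $y_j$ differs from ideal data by $O_J$. By (iii) and the Lipschitz property of $G_{p+1,j}$, the left side of (15) at stage $p+1$ is at most $\omega(\Delta)+O_J$. This is below $\delta$ for large $J$, which closes the induction.

By (10) and (14), $\gamma_{p,L}>\sqrt{m_0}$ for every $p$. Take $\gamma=\gamma_{L,L}$. □

### Section D: Proofs of Theorems 1 and 2

Let $e_t$ be a unit vector determined by the loadings, the volatilities, the past and independent random numbers. Integrating out $z_t$ and $\epsilon_t$ gives

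$$E\cos(e_t'r_t)=e^{-1/2}E\exp\{-\lambda\sigma_t^2\,\mathrm{acc}_t(e_t)/2\}.\tag{16}$$

**Lemma 13.** *Let $\Xi$ be generated from the loadings and independent random numbers, with mutual information $I(\Xi;r_{1:T})=o(T)$. Allow forecasts and $p_t$ to use $\Xi$. Suppose that $\mathrm{acc}_t(v_t)=m'+o_P(1)$ for a constant $m'\ge m_*$. Then $m'=m_*$, (7) holds, and every forecast $e_t$ satisfies*

$$\mathrm{acc}_t(e_t)=m_*\langle e_t,v_t\rangle^2+o_P(1).\tag{17}$$

*Proof.* Define $\hat p_{t,d}$ using $m'$, and let $\varphi$ be the $N(0,I)$ density. Let

$$\xi_t=\pm\sqrt{\lambda m'}f_t+v_t'\epsilon_t,$$

with the sign of $\langle v_t,\beta_t\rangle$. Given the loadings, the volatilities and the past, $(\pm z_t,v_t'\epsilon_t)$ is standard Gaussian. So $\xi$ has exactly the law of $\sqrt{\lambda m'}f+g$. Moreover, $w_t-\xi_t=o_P(1)$.

The log-likelihood ratio of $\xi_{1:d}$ against noise is continuous. At $x$ it lies between $-d\lambda m'/2$ and $\|x\|^2/2$. Since $w_t^2$ is uniformly integrable,

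$$\frac1T\sum_{t>d}E\log\frac{\hat p_{t,d}}{\varphi}(r_t)\to(d+1)\chi_{d+1}(\lambda m')-d\chi_d(\lambda m').$$

As $d\to\infty$ the right side tends to $\chi(\lambda m')$, because the conditional entropies of a stationary sequence converge to its entropy rate. On the other hand, the chain rule and Proposition 9 give

$$\sum_tE\log\frac{p_t}{\varphi}(r_t)=\mathcal K(S)+I(\Xi;r_{1:T})\le(F+o(1))T,$$

and each term of this sum is nonnegative. The difference of the two expected log scores is a divergence, so it too is nonnegative. This forces $m'=m_*$ and proves (7).

If $e_t\perp v_t$, then $e_t'r_t$ is standard Gaussian under $\hat p_{t,d}$. By (7) and Pinsker's inequality, the time average of (16) tends to $e^{-1/2}$. Hence $\mathrm{acc}_t(e_t)=o_P(1)$. Decomposing a general $e_t$ along $v_t$ and its orthogonal complement gives (17). □

*Proof of Theorem 1.* Put $\Lambda=\min(T/N,\log N)$, and divide the sample into epochs of $\Lambda N$ days. Let $\Xi$ contain $\beta_\tau+\Lambda^{-1/4}g$ for the start $\tau$ of each epoch, together with all auxiliary random numbers. Each epoch contributes at most $N\sqrt\Lambda/2$ to the mutual information, so the total is $o(T)$.

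By (3), the bound $|f_t|\le N^{2/3}$ holds throughout a given epoch with probability tending to one. Apply Proposition 12 in each epoch. Let $m_0\uparrow m_*$ and $\eta\downarrow0$ sufficiently slowly, along a sequence on which $\gamma$ converges. This gives a forecast using $\Xi$ that satisfies the hypothesis of Lemma 13. If $m_*=0$, a coordinate vector serves instead. By (17), every forecast has accuracy at most $m_*+o_P(1)$.

Combining this upper bound with (16), a forecast $e_t$ attains $m_*$ whenever

$$\limsup\frac1T\sum_tE\cos(e_t'r_t)\le e^{-1/2}E\exp(-\lambda m_*\sigma_t^2/2).\tag{18}$$

Let $e_t$ minimize $E(\cos(e'r_t)\mid r_{1:t-1})$ over unit vectors $e$. The predictive densities with and without $\Xi$ have total expected divergence $I(\Xi;r_{1:T})=o(T)$. By Pinsker's inequality, $e_t$ does asymptotically as well in (18) as the forecast using $\Xi$. Hence it attains $m_*$ without $\Xi$.

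Now let $v_t$ be any forecast attaining $m_*$. Lemma 13, with $\Xi$ containing only random numbers, gives (7) and (17). Consider the matrix

$$E(\Sigma_t\mid r_{1:t-1})-I-\lambda m_*s_t^2v_tv_t' ,$$

and apply (17) to an eigenvector $e_t$ whose eigenvalue is largest in absolute value. The expected operator norm is at most

$$\lambda E\big[\sigma_t^2\,\big|\mathrm{acc}_t(e_t)-m_*\langle e_t,v_t\rangle^2\big|\big],$$

whose time average tends to zero. The nuclear norm is at most $\lambda(B^2+1)s_t^2=O_P(1)$. The Frobenius norm is therefore $o_P(1)$, and (4) gives (6). □

*Proof of Theorem 2.* The costs follow from Section 5.3, since monitoring the alarm takes $\lceil\log^2N\rceil$ passes. If $m_*=0$, the accuracy claim follows from Theorem 1. Otherwise, fix a specification from Proposition 12. For large $N$ it is among the first $K_N$.

Put $H=N^{\nu/2+c'}$ with $c'=\min(c/2,1/4)$, so that $H=o(T)$. Fix $t>2H$. By (3) and mixing, the following two events have probability tending to one, uniformly in $t$:

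- some day $s\in(t-H,t)$ has $f_s^2\ge N\log^2N$;
- every day $s\in(t-2H,t]$ has $|f_s|\le N^{2/3}$.

With overwhelming probability, on all these days the mean squares of the monitored loadings and errors lie in $[1/2,2]$. The day in the first event then raises an alarm, unless one was raised in the preceding $N$ days. So the last alarm $\tau<t$ satisfies $\tau>t-2H$.

An alarm also forces $\lambda f_\tau^2/N\ge(\log N)/10$. The input whose sign is that of $f_\tau$ is thus $\beta_\tau+o(1)$. Proposition 12 and a union bound over $\tau$ show that the corresponding tracker has $\langle v_t,\beta_t\rangle/\sqrt N\ge\sqrt{m_0}-\eta$ with probability tending to one.

For bounded losses, exponential weights with a decreasing learning rate has expected regret $O(\sqrt{n\log(2K_N)})$ over $n$ days (Cesa-Bianchi and Lugosi [2006], Theorem 2.3). Alarms are at least $N$ days apart, so the total regret is $o(T)$. Compare the selected forecast with the tracker above using (16), and let $m_0\uparrow m_*$ and $\eta\downarrow0$. This proves (18). □

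### Section E: Proof of Theorem 3

Take $\rho$ from Definition 4, and choose $m_1$ with $M(\rho)<m_1<m$. Fix $\ell$ for which the expectation defining $M(\rho)$ is below $m_1$. Put $x=\lambda m_1$, and fix $K$ with

$$\sqrt{\bar Q(x)}+\sqrt{E[f_t^2;\sigma_t^2>K]}<\sqrt{\rho/\lambda}.\tag{19}$$

Divide each period into cells of $n=\Delta N$ days. The small constant $\Delta$ is chosen last. Write $\varpi=\omega(\Delta)^2+\Delta$.

*Regular signals.* Let $\mathcal R$ be the event that the following hold in every cell $C$:

- $\|f_C\|^2\le2n$, and $|\beta_t-\bar\beta_C|^2\le\varpi$ for all $t\in C$;
- the averages of $f_t^21\{\sigma_t^2>K\}$ and of $x\sigma_t^4(1+x\sigma_t^2)^{-1}1\{\sigma_t^2\le K\}$ are within a fixed tolerance of their means, small enough to preserve (19).

By (3) and the restriction on $T$, there is a $c'>0$ such that $\max_tf_t^2\le N^{1-c'}$ with probability tending to one. Lemma 8 and Hoeffding's inequality then give $P(\mathcal R)\to1$. On $\mathcal R$, the rank-one matrix $\bar S_C=\sqrt{\lambda/N}\bar\beta_Cf_C'$ satisfies

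$$\|S_C-\bar S_C\|_F^2\le2\lambda\varpi n.\tag{20}$$

*A stronger oracle.* Fix a day $t$, and treat the output $v_t$ as one last left query. Answer each query separately in every cell of its period, which only adds information. Each cell receives at most $k=o(N)$ queries. By Gram–Schmidt, we may take its right queries to be orthonormal, and likewise its left queries. Denote their current spans by $U_C$ and $V_C$.

For a new right query $u$, the component of the answer in $V_C$ is already known. Given the signals and the past, the rest has the law of $(I-P_{V_C})(S_Cu+g)$. Left queries are symmetric. We may therefore assume that the answers are $S_Cu+g$ and $S_C'v+g$, with independent noise each time.

Before a query is answered, add it to its span, and halt if either of these conditions fails:

$$\text{(a)}\ \ \|P_{V_C}\bar\beta_C\|^2\le m_1N,\qquad\qquad\text{(b)}\ \ \lambda\|P_{U_C}f_C\|^2\le\rho n .$$

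We show that, on $\mathcal R$, halting at a given cell $C_0$ is exponentially unlikely.

*Halting by (a).* Let $\mathcal W$ be the union of the cells within distance $\ell$ of $C_0$. In these cells, change the means of the right and left answers to

$$\bar S_Cu\qquad\text{and}\qquad\sqrt{\lambda/N}\,\big[\langle v,\bar\beta_C\rangle\big]f_C,$$

where $[\cdot]$ rounds toward zero to an integer. Call the resulting law $\bar P$.

By orthonormality and (20), on $\mathcal R$ the squared changes in the means sum to at most $\delta N$ along every transcript. Here $\delta=7\lambda\varpi|\mathcal W|$, and rounding contributes only $O(k)$. Given the signals, the likelihood ratio of the original transcript against the modified one therefore has second moment at most $e^{\delta N}$. Cauchy–Schwarz gives, for every event $\mathcal A$,

$$P(\mathcal A\cap\mathcal R)^2\le e^{\delta N}\bar P(\mathcal A\cap\mathcal R).\tag{21}$$

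Let $\mathcal H$ contain the factors, the loadings outside $\mathcal W$, auxiliary random numbers, and the processes

$$Y_C(\tau)=\tau\bar\beta_C+W_C(\tau),\qquad0\le\tau\le\rho\Delta,\quad C\subset\mathcal W,$$

where the $W_C$ are independent $N$-dimensional Brownian motions.

Given $\mathcal H$, the coordinates of $\bar\beta_{C_0}$ are independent and bounded. Their conditional means are i.i.d. By the choice of $\ell$, Pinsker's inequality and Lemma 6(b), the second moment of these means is below $m_1$ by a fixed margin for all small $\Delta$.

Let $V$ be an $\mathcal H$-measurable subspace of dimension at most $k$. Apply Hoeffding's inequality to the squared conditional means. Apply it also to the inner products of the centered vector with a $\frac12$-net of the unit sphere of $V$, which has at most $5^k$ points. We obtain

$$\bar P\big(\|P_V\bar\beta_{C_0}\|^2>m_1N\big)\le e^{-c_1N},\tag{22}$$

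where $c_1>0$ does not depend on $\Delta$.

We now simulate the modified transcript. Answers outside $\mathcal W$ can be generated from $\mathcal H$. A right answer inside $\mathcal W$ is $a\bar\beta_C+g$, where $a=\sqrt{\lambda/N}\langle u,f_C\rangle$ is known from $\mathcal H$. Generate it as the next unused increment of $Y_C$ of length $a^2$, divided by $a$, or as pure noise if $a=0$. Condition (b) says precisely that these lengths sum to at most $\rho\Delta$.

The left answers inside $\mathcal W$ require only the integers $[\langle v,\bar\beta_C\rangle]$. There are $O(k)$ of them, and their squares sum to $O(N)$. The number of possible lists is thus $\exp\{O(k\log(eN/k))\}=e^{o(N)}$.

For each possible list, run the simulation with that list, ignoring (a) and stopping if (b) fails. Its final span $V_{C_0}$ is $\mathcal H$-measurable. If the modified procedure halts by (a) at $C_0$, then the correct list, padded with zeros, produces a span that violates (a). By (21), (22) and a union bound, halting by (a) at $C_0$ on $\mathcal R$ has probability at most

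$$\exp\{(\delta-c_1+o(1))N/2\}.$$

For small $\Delta$ we have $\delta<c_1$.

*Halting by (b).* Modify only the cell $C_0$, changing the means of its left and right answers to

$$\bar S_{C_0}'v\qquad\text{and}\qquad\sqrt{\lambda/N}\,\big[\langle u,f_{C_0}\rangle\big]\bar\beta_{C_0}.$$

Then (21) holds with $7\lambda\varpi n$ in place of $\delta N$.

Let $\mathcal H$ now contain the loadings, the volatilities, auxiliary random numbers, and every $f_t$ with $t\notin C_0$ or $\sigma_t^2>K$. Let it also contain the process $\tau f_{C_0}+W(\tau)$ for $0\le\tau\le x$.

Given $\mathcal H$, the remaining factors are independent Gaussians with variances at most $K$. Given the volatilities, their conditional means are independent centered Gaussians with variances $x\sigma_t^4/(1+x\sigma_t^2)\le K$. Decompose $f_{C_0}$ into its revealed entries, these conditional means, and the centered remainder. By (19), Gaussian concentration and a net, every $\mathcal H$-measurable subspace $U$ of dimension at most $k$ satisfies

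$$\bar P\big(\{\lambda\|P_Uf_{C_0}\|^2>\rho n\}\cap\mathcal R\big)\le e^{-c_2n},$$

where $c_2>0$ does not depend on $\Delta$.

A left answer in $C_0$ is $af_{C_0}+g$ with $a=\sqrt{\lambda/N}\langle v,\bar\beta_{C_0}\rangle$. Condition (a) gives $\sum a^2\le x$, so these answers can be generated from increments of the revealed process. The right answers need at most $k$ integers, whose squares sum to at most $2n$ on $\mathcal R$. Answers in all other cells can be generated from $\mathcal H$.

Run the simulation for each list, now ignoring (b) and stopping if (a) fails. The same union bound shows that halting by (b) at $C_0$ on $\mathcal R$ has probability at most

$$\exp\{(7\lambda\varpi-c_2+o(1))n/2\}.$$

This is exponentially small for small $\Delta$.

*Conclusion.* If $\mathcal R$ holds and there is no halt, then

$$\sqrt{\mathrm{acc}_t(v_t)}\le\sqrt{m_1}+\sqrt\varpi<\sqrt m$$

for small $\Delta$. Sum the halting probabilities over the polynomially many cells and days, and add $P(\mathcal R^c)$. □

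### Section F: Proofs of the corollaries

*Proof of Corollary 4.* In this proof, limits are taken as $\lambda\to0$.

*The barrier.* To bound $M(\rho)$, reveal the Poisson times and let $\ell\to\infty$. The only relevant observation is then $\sqrt x\,b(0)+g$, where $x=\rho\tau$ and the holding time $\tau$ has the $\mathrm{Gamma}(2,1)$ law. The likelihood ratio of this observation against noise is at least $1-\varepsilon$. With $\tilde b$ an independent copy of $b=b(0)$, it follows that

$$E\big[E(b\mid\sqrt x\,b+g)^2\big]\le\frac{E[b\tilde be^{xb\tilde b}]}{1-\varepsilon}=\frac{\varepsilon\sinh(x/\varepsilon)}{1-\varepsilon}.$$

Since $E\sinh(\tau/2)<2$, we get $M(\varepsilon/2)<4\varepsilon$ for $\varepsilon\le1/2$. For every $0<u<\alpha$ we have $\bar Q(x)\le x^uE\sigma_t^{2+2u}$, and this moment is finite. Thus

$$\lambda\bar Q(4\lambda\varepsilon)\le\lambda^{1+2\alpha+2\alpha^2+o(1)}=o(\varepsilon),$$

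so $4\varepsilon$ is a barrier.

*The Bayes accuracy.* Hold $b$ constant between the points of a grid of mesh $\varepsilon^2$. This changes it by $O(\varepsilon)$ in root mean square. The resulting three-state chain moves with probability at most $2\varepsilon^3$ per step, so its entropy per unit time is $O(\varepsilon\log(1/\varepsilon))$. Since $\mathcal K(X)=\frac12\|X\|_2^2-I(X;X+g)$, Lemma 6(a) gives $\psi(\lambda)\ge\lambda/2-O(\varepsilon\log(1/\varepsilon))$. Taking $q=1$ in (5) and using the convexity of $\chi$,

$$m_*\chi(\lambda)\ge F\ge\chi(\lambda)-O(\varepsilon\log(1/\varepsilon)).$$

It suffices to show that $\chi(\lambda)\ge\chi_1(\lambda)\ge\lambda^{1+\alpha+o(1)}$. The Gaussian maximum entropy bound gives $\chi_1(\lambda)\ge\frac12\{\lambda-\log(1+\lambda)\}$, which settles $\nu\ge4$.

For $\nu<4$, consider the event $|\sqrt\lambda f_t+g|>\log(1/\lambda)$. By (3), its probability is $\pi\ge\lambda^{\nu/2+o(1)}$. Under pure noise, its probability $\pi_0$ is smaller than every power of $\lambda$. Hence $\chi_1(\lambda)\ge\pi\log(\pi/\pi_0)-\pi\ge\pi$ for small $\lambda$. In both cases $m_*\to1$. □

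*Proof of Corollary 5.* Let $e=\mathbf 1/\sqrt N$, and let $v_t$ attain $m_*$. Since $\mathrm{acc}_t(e)\to\theta^2$ in probability, (17) gives $m_*\langle e,v_t\rangle^2=\theta^2+o_P(1)$. Put $\bar\Sigma_t=E(\Sigma_t\mid r_{1:t-1})$. By (4), (6) and the Sherman–Morrison formula,

$$e'\bar\Sigma_t^{-1}e=1-\frac{\lambda\theta^2s_t^2}{1+\lambda m_*s_t^2}+o_P(1).$$

The reciprocal of this quantity is $N$ times the minimum variance. □
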